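# Differentially Private $\mathcal X$-Armed Tuning at the Non-Private Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Random search over $\epsilon$-differentially private training runs can be carried out with total privacy loss $C\epsilon$ for any $C>2$. Liu and Talwar (2019) asked whether adaptive search can be made private too. We settle this question for locally smooth objectives on a hierarchical partition with ambient dimension $D$ and near-optimality dimension $d$.

When scores are concentrated, reaching accuracy $\alpha$ with privacy loss $C\epsilon$ takes $\alpha^{-\max\{d,\,2D/C\}+o(1)}$ runs, and this is optimal. In particular, the non-private complexity $\Theta(\alpha^{-d})$ is attained as soon as $C>2D/d$, and is impossible for $C<2D/d$. A second algorithm attains the non-private rate up to logarithmic factors without knowing the smoothness, still with constant $C$. When scores are noisy and $d>0$, we attain the usual bandit rate $\widetilde O(\alpha^{-(d+2)})$ with the smallest possible order of privacy loss.

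## 1 Introduction

Choosing the hyperparameters of a private learning algorithm takes many training runs on the same sensitive data. Composition charges for every run. Liu and Talwar (2019) showed that this is unnecessary for random search: the best of a random number of $\epsilon$-private runs can be released with privacy loss $C\epsilon$, where the *multiplier* $C$ is a constant. Papernot and Steinke (2022) and Cohen et al. (2023) refined this result. However, random search needs $\alpha^{-D}$ runs to reach accuracy $\alpha$ in dimension $D$. Adaptive tree search needs only about $\alpha^{-d}$, where the near-optimality dimension $d$ can be much smaller (Munos, 2011).

Liu and Talwar left the privacy of adaptive search open, and existing methods do not recover its rate at a constant multiplier. DP-HyPO (Wang et al., 2023) lets the sampling density adapt within a bounded ratio and pays the logarithm of that ratio. Repeated private selection (Cohen et al., 2023) pays for each region it keeps, and there are polynomially many such regions when $d>0$. The question arises in two situations.

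- **Concentrated scores.** With a large dataset, a training run may fail, but it rarely scores far above its typical value. This is the situation in which reporting the best run is a sound rule.
- **Noisy scores.** When single runs fluctuate by more than the target accuracy, the goal is the best expected score, as in the $\mathcal X$-armed bandit problem (Bubeck et al., 2011).

**Table 1.** Worst-case cost of accuracy $\alpha$ with concentrated scores. Here $\Gamma$ is the density ratio allowed in DP-HyPO, $\eta>0$ is a parameter, and $\epsilon$ is fixed.

| Method | Runs | Multiplier |
|---|---|---|
| Tree search with composition | $\widetilde O(\alpha^{-d})$ | $\widetilde O(\alpha^{-d})$ |
| Private random search | $\Theta(\alpha^{-D})$ | any $C>2$ |
| DP-HyPO | $\Omega(\alpha^{-D}/\Gamma)$ | $(2+\eta)(1+\epsilon^{-1}\log\Gamma)$ |
| This work, known smoothness | $\alpha^{-\max\{d,\,2D/C\}+o(1)}$ | any $C>2$ |
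| This work, unknown smoothness | $\alpha^{-\max\{d,\,4D/(C+2)\}+o(1)}$ | any $C>2$ |
| This work, lower bound | $\widetilde\Omega(\alpha^{-\max\{d,\,2D/C\}})$ | $C$ |

Our contributions are the following.

- **The exact trade-off.** We determine the optimal exponent for every multiplier $C>2$. Above the threshold $2D/d$, privacy costs only a constant factor in the number of runs.
- **Unknown smoothness.** A second algorithm needs no smoothness parameters and obeys the same expected budget on every dataset. It attains the non-private rate, up to logarithmic factors, for $C>4D/d-2$.
- **Noisy scores.** For $d>0$, a multiplier of order $\alpha^{-1}\log(1/\alpha)$ is necessary even with unlimited runs. We achieve it with $\widetilde O(\alpha^{-(d+2)})$ runs.

Smoothness is used only for accuracy and cost. The privacy guarantees hold for every private training algorithm.

## 2 Preliminaries

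Logarithms are natural unless a base is shown. Hidden constants may depend on the partition, on the constants in Assumptions 1 and 2, and on parameters fixed in advance. They never depend on the accuracy, the budget or $\epsilon$. The symbols $\widetilde O$ and $\widetilde\Omega$ also hide logarithmic factors.

### 2.1 Problem Formulation and Performance Measure

A *training algorithm* assigns a distribution $Q_x^Z$ on a standard Borel space to each dataset $Z$ and hyperparameter $x\in\mathcal X$. A *run* is an independent sample $y\sim Q_x^Z$. It contains a model and a real score $s(y)$. We drop $Z$ when it is fixed.

A *tuner* requests runs adaptively and has no other access to the data. It returns a pair $(\hat x,\hat y)$ or a failure symbol $\bot$. For an objective $f:\mathcal X\to\mathbb R$ with maximum $f^*$, its *simple regret* is $f^*-f(\hat x)$, which is infinite on $\bot$.

### 2.2 Hierarchical Partitioning

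We fix an infinite $K$-ary tree with $K\ge2$. Each node $v$ has a depth $|v|$, a cell $\mathcal P_v$ and a representative $x_v\in\mathcal P_v$. The root cell is $\mathcal X$, and the children of a node partition its cell. We write $v'\preceq v$ if $v'$ is $v$ or an ancestor of $v$. When a depth $H$ is fixed, nodes of depth $H$ are called *leaves*.

### 2.3 Privacy Model

Two datasets are neighbors if they differ by replacing one record. Fix $\epsilon\in(0,1]$. A training algorithm is $\epsilon$-differentially private ($\epsilon$-DP) if $Q_x^Z\le e^\epsilon Q_x^{Z'}$ for all $x$ and all neighbors $Z,Z'$.

A tuner has **multiplier $C$** if its output is $C\epsilon$-DP for every $\epsilon$-DP training algorithm. As in earlier work, the intermediate runs and their number are not released. Appendix D treats $(\epsilon,\delta)$-DP training.

### 2.4 Definitions and Assumptions

For $\nu>0$ and $\rho\in(0,1)$, put
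$$\alpha_h=\nu\rho^h,\qquad D=\frac{\log K}{\log(1/\rho)}.$$
For Lipschitz functions on a cube with the dyadic partition, $\rho=1/2$ and $D$ is the dimension of the cube.

**Assumption 1 (Local smoothness).** There is a maximizer $x^*$ such that, for every $h$, we have $f\ge f^*-\alpha_h$ on the depth-$h$ cell containing $x^*$.

**Assumption 2 (Near-optimality dimension).** There are $c_0\ge1$ and $d\in[0,D]$ such that, for every $h$, at most $c_0\rho^{-dh}$ nodes of depth $h$ satisfy $f(x_v)\ge f^*-8\alpha_h$.

Each result also uses one of two assumptions linking scores to the objective.

**Assumption 3 (Concentrated scores).** There are $\zeta,\theta\ge0$ such that, for every $x$,
$$Q_x\big(s\ge f(x)\big)\ge\tfrac12,\qquad Q_x\big(s>f(x)+\zeta\big)\le\theta.$$

**Assumption 4 (Noisy scores).** Scores lie in $[0,1]$, and their mean under $Q_x$ is $f(x)$.

**Remark 2.1.** Assumption 1 is due to Grill et al. (2015), and Assumption 2 is a standard counting condition. In Assumption 3, one can take $f(x)$ to be the median score. An exponential upper tail of scale $\sigma$ then gives $\zeta=O(\sigma\log(1/\theta))$. The lower tail is unrestricted.

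## 3 Algorithms and Analysis

A constant multiplier cannot pay separately for each surviving cell, or even for each depth. We avoid both charges by generating runs at the arrival times of Poisson processes. Neighboring datasets can then be coupled so that they produce the same runs, with every arrival time changed by a factor of at most $e^\epsilon$. One rescaling of time compensates for this change in all the tests along a path.

### 3.1 The `DP-Lazy` and `DP-Soft` Algorithms

Both algorithms use two primitives.

**Clocks.** A *clock* at $x$ is a unit-rate Poisson process with an independent run at $x$ attached to each arrival. Reading it up to time $t$ costs $t$ runs in expectation. Each node $v$ has its own independent clock at $x_v$. Let $M_v(t)$ be the largest score on that clock up to time $t$, or $-\infty$ if there is none.

**The race.** Fix $\eta>0$ and $\beta\in(0,1/4)$. Set
$$L=2\beta^{-1/\eta}\log(1/\beta),\qquad \Lambda=LV^{1/\eta},\quad V\sim\mathrm{Unif}(0,1).$$
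Given a finite measure $\mu$ on pairs $(x,y)$, $\mathrm{Race}(\mu)$ draws a Poisson process of intensity $\Lambda\mu$. It returns the point with the highest score, breaking ties by independent uniform tags. It returns $\bot$ if there are no points.

---

**Algorithm 1: `DP-Lazy`**

**Input:** depth $H\ge1$, smoothness $\nu,\rho$, and parameters $b>0$, $\eta$, $\beta$. Set
$$u_h=K^{(H-h)/(1+b)},\qquad t_h=2(H-h)+2\log(1/\beta).$$

1. Draw $\Lambda$. Give each leaf $\ell$ an independent $\mathrm{Poisson}(\Lambda)$ number of *tickets*. Each ticket has a tie-breaking tag and an independent *effort* $z>1$ with $\mathbb P(z>u)=u^{-b}$ for $u\ge1$. It stands for a fresh run $y\sim Q_{x_\ell}$ that is not yet executed.
2. Call a ticket *valid* if every ancestor $v$ of its leaf, at depth $h<H$, satisfies
$$z>u_h\qquad\text{or}\qquad s(y)\le M_v(t_hz)+2\alpha_h.\tag{1}$$
3. To *open* a node $v$ of depth $h$, execute all remaining tickets in its subtree with $z>u_h$. If $h<H$, also read its clock up to time $t_hu_h$ and queue $v$ with key $M_v(t_hu_h)+2\alpha_h$.
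4. Open the root. Let $\bar s$ denote the current best score of an executed valid ticket, or $-\infty$ if there is none. While the queue contains a key that is at least $\bar s$, remove a node with the largest key and open its children.
5. Return $(x_\ell,y)$ for the best executed valid ticket, or $\bot$ if there is none.

---

**Algorithm explanation.** The algorithm simulates a filtered random search over all $K^H$ leaves while executing few of its runs. A poor clock at $v$ rules out all tickets below $v$ with effort at most $u_h$. The other tickets below $v$ number $\Lambda K^{H-h}u_h^{-b}=\Lambda u_h$ in expectation, and they are executed directly. The choice of $u_h$ balances these two costs. Deep nodes are numerous but cheap, so their total cost can match that of non-private search.

The second algorithm gives each leaf a weight before the race. It uses nondecreasing *probe functions* $S_v:\mathbb R\to[-\infty,\infty)$. A *setting* consists of a depth $H$ and, for each $h<H$, a slack $\omega_h$, a radius $r_h>0$ and an integer capacity $B_h\ge1$.

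---

**Algorithm 2: `DP-Soft`**

**Input:** probes, a finite list of settings, and parameters $b,\eta,\beta$.

1. For each setting, define the following for $h<H$ and nodes of depth less than $H$.
   - The path value is $U_v(m)=\min_{v'\preceq v}\big(S_{v'}(m)+\omega_{|v'|}\big)$.
   - The cutoff $Y_h(m)$ is the $(B_h+1)$-th largest value $U_v(m)$ among nodes with $|v|\le h$. It is $-\infty$ if there are too few nodes.
   - The *penalty* $\pi_v$ of a depth-$h$ node is the least $\xi\in\{0,\epsilon,2\epsilon,\dots\}$ such that
   $$\xi\ge r_h\qquad\text{or}\qquad U_v(\xi)>Y_h(2r_h-\xi).\tag{2}$$
2. Give each leaf $\ell$ of the setting the penalty $0$ and the weight $\exp(-b\max_{v\preceq\ell}\pi_v)$.
3. Let $w(v)$ be the total weight given to $v$ by all settings. Using fresh runs, return $\mathrm{Race}\big(\sum_vw(v)\,\delta_{x_v}\otimes Q_{x_v}\big)$.

---

Lemma B.4 shows how to compute the penalties from few probes. We use two configurations.

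**Parameter-free configuration.** Given $n\ge K$, let
$$J=\left\lfloor\tfrac{2+b}{2}\log_Kn\right\rfloor,\qquad t=2\log(J/\beta),\qquad S_v(m)=M_v(te^m).$$
Use one setting for each triple of integers $0\le H\le J$, $|i|\le J$ and $0\le j\le J^2$, with
$$\omega_h=2^{\,i-jh/J},\qquad r_h=\frac{(H-h)\log K}{2+b},\qquad B_h=\lfloor ne^{-2r_h}\rfloor.$$

**Noisy configuration.** Given $H\ge1$ with $\alpha:=\alpha_H\le1$, take $\eta=1$ and $b=D/\alpha$. Use the single setting
$$\omega_h=2\alpha_h,\qquad r_h=\frac{(H-h)\log K}{b},\qquad B_h=B:=\lceil c_0H\rho^{-dH}\rceil.$$
Also put
$$R=L(H+1)KB,\qquad \lambda=\frac{\log(R/\beta)}{\alpha},\qquad k=\left\lceil\frac3{\alpha^2}\log\frac{2(K^H+R)}\beta\right\rceil.$$
To form an *estimate* at $x$, read a fresh clock. For each run, toss a coin with heads probability $(1+s)/2$, after clipping $s$ to $[0,1]$. The estimate is $\log(k/T)$, where $T$ is the time of the $k$-th head.

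The probe is $S_v(m)=\hat g_v+m$, where $\hat g_v$ is one estimate at $x_v$. In the race, each run is rescored by a fresh estimate plus independent Laplace noise of scale $1/\lambda$.

### 3.2 Theoretical Analysis

All proofs are in Appendices B and C.

**Theorem 3.1.** *Let $C>2$, and let $\kappa$ satisfy $\kappa\ge d$ and $\kappa>2D/C$. Choose $b,\eta>0$ with $(2+\eta)(1+b)=C$ and $D/(1+b)<\kappa$. Then `DP-Lazy` has multiplier $C$.*

*Suppose Assumptions 1–3 hold with $\zeta\le\alpha_H$. There is $q=O(\alpha_H^{-\kappa})$ such that, with probability at least $1-4\beta-q\theta$, the algorithm stops within $q$ runs and has simple regret at most $2\alpha_H$. On the same event, the returned run has score at least $f^*-\alpha_H$.*

**Remark 3.1.** Suitable $b,\eta$ exist because $D/(1+b)\to2D/C$ as $\eta\to0$. If $C>2D/d$, we may take $\kappa=d$, and no logarithmic factor is lost. For example, any multiplier above $4$ suffices when $d=D/2$.

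**Theorem 3.2.** *In the parameter-free configuration, `DP-Soft` has multiplier $(2+\eta)(1+b)$. On every dataset it uses at most $q=O(\epsilon^{-1}n\log^7n)$ runs in expectation.*

*Suppose Assumptions 1–3 hold, and let $\kappa=\max\{d,2D/(2+b)\}$. For all sufficiently large $n$, with probability at least $1-3\beta-q\theta$, the simple regret is at most*
$$\frac1\rho\left[\nu\left(\frac{c_0J}{n}\right)^{1/\kappa}+2\zeta\right].$$

**Remark 3.2.** This configuration uses none of $\nu,\rho,c_0,d,\zeta,\theta$. At a fixed multiplier $C$, we have $2D/(2+b)\to4D/(C+2)$ as $\eta\to0$. Thus $C>4D/d-2$ allows $\kappa=d$.

**Theorem 3.3.** *In the noisy configuration, `DP-Soft` has multiplier*
$$3(b+\lambda+1)=\frac{3d\log(1/\alpha)+O(\log\log(1/\alpha))}{\alpha}\qquad(\alpha\to0).$$
*On every dataset it uses $\widetilde O(\alpha^{-(d+2)})$ runs in expectation. Under Assumptions 1, 2 and 4, its simple regret is at most $10\alpha$ with probability at least $1-4\beta$.*

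### 3.3 Lower Bounds

The next theorem holds on every partition, even for tuners that release only $\hat x$.

**Theorem 3.4.** *Let $c_0\ge2\cdot8^D$ and $H\ge1$, and consider a tuner with multiplier $C$.*

*(a) Suppose that, whenever Assumptions 1–3 hold with $\zeta=\theta=0$, it achieves simple regret below $\alpha_H$ within $q\ge1$ runs with probability at least $2/3$. Then*
$$q\ge\max\left\{\frac23\Big(\frac\nu{\alpha_H}\Big)^d-1,\;\;\frac{2^{-2/C}}{3e^2H}\Big(\frac\nu{\alpha_H}\Big)^{2D/C}-H\right\}.$$
*The first bound also holds without privacy.*

*(b) Let $\nu\le1/2$ and $\epsilon\le\alpha_H$. Suppose that, whenever Assumptions 1, 2 and 4 hold, it achieves simple regret below $\alpha_H$ with probability at least $2/3$. Then, regardless of the number of runs,*
$$C\ge\frac{d\log(\nu/\alpha_H)-\log(3/2)}{5\alpha_H}.$$

Part (b) shows that the multiplier in Theorem 3.3 has optimal order when $d>0$ and $\epsilon\le\alpha$.

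To summarize the concentrated case, consider all instances satisfying Assumptions 1–3 with $\zeta=\rho\alpha/2$ and $\theta=\alpha^{D+1}$. Let $q_C(\alpha)$ be the fewest runs within which a tuner with multiplier $C$ can reach simple regret at most $\alpha$, with probability at least $2/3$, on each of them.

**Corollary 3.5.** *Let $c_0\ge2\cdot8^D$ and $C>2$. As $\alpha\to0$,*
$$q_C(\alpha)=\alpha^{-\max\{d,\,2D/C\}+o(1)}.$$
*If $d>0$ and $C>2D/d$, then $q_C(\alpha)=\Theta(\alpha^{-d})$.*

## 4 Discussions and Conclusions

With concentrated scores and $d>0$, hierarchical search keeps its full advantage over random search at a constant privacy multiplier, and the threshold is $2D/d$. With noisy scores the usual bandit rate is still attainable, but the multiplier must grow.

Some finer questions remain. At $C=2D/d$ we determine only the exponent. The excess multiplier $C-2$ required by the parameter-free algorithm is twice that of `DP-Lazy`, and we do not know whether this is necessary. Finally, Theorem 3.4(a) uses runs that fail with probability $1/2$, as Assumption 3 permits. The threshold may be smaller if both tails of the score are concentrated.

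## References

- H. Asi and J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *NeurIPS*, 2020.
- S. Bubeck, R. Munos, G. Stoltz and C. Szepesvári. $\mathcal X$-armed bandits. *JMLR*, 2011.
- A. Chaturvedi, M. Henzinger and J. Upadhyay. Near-optimal generalized private testing. arXiv:2605.21601, 2026.
- K. Chaudhuri and S. Vinterbo. A stability-based validation procedure for differentially private machine learning. *NeurIPS*, 2013.
- E. Cohen, X. Lyu, J. Nelson, T. Sarlós and U. Stemmer. Generalized private selection and testing with high confidence. *ITCS*, 2023.
- C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.
- J.-B. Grill, M. Valko and R. Munos. Black-box optimization of noisy functions with unknown smoothness. *NeurIPS*, 2015.
- M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
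- M. Huber. A Bernoulli mean estimate with known relative error distribution. *Random Structures & Algorithms*, 2017.
- P. Kairouz, S. Oh and P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.
- M. Kusner, J. Gardner, R. Garnett and K. Weinberger. Differentially private Bayesian optimization. *ICML*, 2015.
- G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 2018.
- W. Li, Q. Song, J. Honorio and G. Lin. Federated $\mathcal X$-armed bandit. arXiv:2205.15268, 2022.
- J. Liu and K. Talwar. Private selection from private candidates. *STOC*, 2019.
- Y. Liu, W.-N. Chen, A. Özgür and C. T. Li. Universal exact compression of differentially private mechanisms. *NeurIPS*, 2024.
- C. Maddison, D. Tarlow and T. Minka. A\* sampling. *NeurIPS*, 2014.
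- R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*, 2011.
- J. Murtagh and S. Vadhan. The complexity of computing the optimal composition of differential privacy. *TCC*, 2016.
- N. Papernot and T. Steinke. Hyperparameter tuning with Rényi differential privacy. *ICLR*, 2022.
- H. Wang, S. Gao, H. Zhang, W. Su and M. Shen. DP-HyPO: An adaptive private hyperparameter optimization framework. arXiv:2306.05734, 2023.

# Appendix

## A Additional Related Works

**Private selection and tuning.** Lemma B.2 is a Poisson form of the random-repetition bounds of Liu and Talwar (2019) and Papernot and Steinke (2022), using the power-law rate of Cohen et al. (2023). Chaturvedi et al. (2026) study threshold testing with black-box private mechanisms. Chaudhuri and Vinterbo (2013) and Kusner et al. (2015) obtain private tuning from stability or modeling assumptions, which their privacy guarantees require.

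Our penalty measures the distance to passing a test, in the manner of Dwork and Lei (2009) and Asi and Duchi (2020). Our lower bounds use packing (Hardt and Talwar, 2010). The factor $2$ for unstructured selection is due to Liu and Talwar.

**Hierarchical search.** Best-first expansion with a smoothness bonus comes from Munos (2011), and trying a grid of smoothness parameters from Grill et al. (2015). Li et al. (2022) discard nodes depth by depth when an estimate plus a smoothness slack falls below a cutoff. `DP-Soft` uses a test of this kind, with a penalty in place of the discard.

**Poisson representations.** Rescaling arrival times by a likelihood ratio underlies A\* sampling (Maddison et al., 2014), which also searches a Poisson process lazily. The same device gives the Poisson functional representation (Li and El Gamal, 2018), which Liu et al. (2024) adapt to compress private mechanisms. The waiting-time estimator in Lemma B.3 is due to Huber (2017).

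## B Notations and Useful Lemmas

### B.1 Notations

Primes on distributions, clocks and derived quantities refer to a neighboring dataset. The leaf whose cell contains $x^*$ is $\ell^*$. We use the standard mapping, thinning and Mecke formulas for Poisson processes (Last and Penrose, 2017).

### B.2 Supporting Lemmas

**Lemma B.1 (Clock coupling).** *The clocks on two neighboring datasets can be coupled so that, for all $v$ and $t$ simultaneously,*
$$M'_v(e^{-\epsilon}t)\le M_v(t)\le M'_v(e^\epsilon t).$$

**Proof.** A clock at $x$ is a Poisson process with intensity $dt\otimes Q_x$. By privacy, $\varphi=dQ_x/dQ'_x$ has a version with values in $[e^{-\epsilon},e^\epsilon]$. Map each point $(t,y)$ to $(t\varphi(y),y)$. The image is a Poisson process whose intensity on $(0,u]\times A$ is
$$\int_A\frac u{\varphi(y)}\,Q_x(dy)=u\,Q'_x(A).$$
It is therefore a clock for $Q'_x$. It has the same runs, and each arrival time changes by a factor in $[e^{-\epsilon},e^\epsilon]$. Apply this construction independently at each node. $\square$

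**Lemma B.2 (The race).** *If $e^{-a}\mu'\le\mu\le e^a\mu'$, then the laws of $\mathrm{Race}(\mu)$ and $\mathrm{Race}(\mu')$ are within a factor $e^{(2+\eta)a}$ of each other. This also holds for random measures, independent of the race, that can be coupled to satisfy the inequalities almost surely.*

*Moreover, if $\mu(A)\ge1/2$, the race contains a point of $A$ with probability at least $1-2\beta$.*

**Proof.** Include the tags in the outcomes, and let $\bar\mu(o)$ be the mass of outcomes that beat $o$. Put
$$\phi(u)=\mathbb E[\Lambda e^{-\Lambda u}],\qquad \psi(u)=\mathbb E[e^{-\Lambda u}].$$
By the Mecke formula, the winner has density $\phi(\bar\mu(o))$ with respect to $\mu$. The probability of $\bot$ is $\psi$ evaluated at the total mass of $\mu$.

The density of $\Lambda$ is $\eta l^{\eta-1}L^{-\eta}$ on $(0,L)$. For $c\ge1$, a change of variable gives
$$\phi(u/c)=c^{1+\eta}\int_0^{L/c}\eta l^\eta L^{-\eta}e^{-lu}\,dl\le c^{1+\eta}\phi(u).$$
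Likewise $\psi(u/c)\le c^\eta\psi(u)$. Both functions are decreasing, and $\bar\mu\ge e^{-a}\bar\mu'$. Hence
$$\phi(\bar\mu(o))\,\mu(do)\le e^{(1+\eta)a}\phi(\bar\mu'(o))\cdot e^a\mu'(do),$$
and the probabilities of $\bot$ are within a factor $e^{\eta a}$. For random measures, average over the coupling.

Finally, $\mathbb P(\Lambda<2\log(1/\beta))=\beta$. Outside this event, $A$ is missed with probability at most $e^{-\Lambda/2}\le\beta$. $\square$

**Lemma B.3 (Estimates).** *Let $p\in[1/2,1]$ be the overall heads probability at $x$. An estimate equals $\log p+\log(k/G)$, where $G\sim\mathrm{Gamma}(k,1)$. It uses at most $2k$ runs in expectation. For $\alpha\le1$, it differs from $\log p$ by more than $\alpha$ with probability at most $2e^{-k\alpha^2/3}$. Also, $|\log p-\log p'|\le\epsilon$.*

**Proof.** Heads form a Poisson process of rate $p$. So $T=G/p$, and the expected number of runs is $k/p$. Chernoff's bound gives
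$$\mathbb P(G\ge ke^\alpha)\le e^{-k(e^\alpha-1-\alpha)},\qquad \mathbb P(G\le ke^{-\alpha})\le e^{-k(e^{-\alpha}-1+\alpha)}.$$
Both are at most $e^{-k\alpha^2/3}$. The last claim holds because the coin is a post-processing of one run. $\square$

**Lemma B.4 (Penalties).** *Fix a setting of `DP-Soft`, and put $r_H=0$ and $B_{-1}=1$.*

*(a) If $S'_v(m-\epsilon)\le S_v(m)\le S'_v(m+\epsilon)$ for all $v,m$, then each weight changes by a factor of at most $e^{b\epsilon}$.*

*(b) The total weight is at most $\sum_{h=0}^HB_{h-1}K^{H-h+1}e^{-br_h}$.*

*(c) For given $h<H$ and $0\le\xi<r_h$, all depth-$h$ nodes satisfying (2) can be found by probing at most $1+KB_h$ nodes, at arguments at most $2r_h$.*

*(d) Let $y^*\in\mathbb R$. Suppose that, for each $h<H$, the depth-$h$ ancestor $v$ of $\ell^*$ has $S_v(0)+\omega_h\ge y^*$, and at most $B_h$ nodes $v'$ with $|v'|\le h$ have $S_{v'}(2r_h)+\omega_{|v'|}\ge y^*$. Then $\ell^*$ has weight $1$.*

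**Proof.** (a) Minima and order statistics preserve the assumed inequalities. If $\xi$ satisfies the second condition in (2), then
$$U'_v(\xi+\epsilon)\ge U_v(\xi)>Y_h(2r_h-\xi)\ge Y'_h(2r_h-\xi-\epsilon).$$
The first condition is also preserved when $\xi$ increases. Thus $\pi'_v\le\pi_v+\epsilon$, and the reverse inequality is symmetric. A maximum of penalties therefore changes by at most $\epsilon$.

(b) If a depth-$h$ node has $\pi_v=\xi<r_h$, monotonicity gives
$$U_v(r_h)\ge U_v(\xi)>Y_h(2r_h-\xi)\ge Y_h(r_h).$$
At most $B_h$ nodes can satisfy this. Assign each leaf to the first depth $h$ at which the node on its path has penalty at least $r_h$. Such a depth exists because $r_H=0$. At most $B_{h-1}K^{H-h+1}$ leaves are assigned to $h$, and each has weight at most $e^{-br_h}$.

(c) Put $m=2r_h-\xi$, and start a queue with the root. Repeatedly remove a node with the largest $U_v(m)$, breaking ties in a fixed order, and insert its children if its depth is less than $h$. Path values cannot increase down the tree, so this lists nodes in nonincreasing order of value. After $B_h$ removals, the largest remaining value is $Y_h(m)$, with $-\infty$ for an exhausted queue.

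A node satisfying (2) has $U_v(m)\ge U_v(\xi)>Y_h(m)$. Hence it has already been removed, together with its ancestors. It remains to evaluate their probes at $\xi$.

(d) For the depth-$h$ ancestor $v$ of $\ell^*$, the hypotheses give $U_v(0)\ge y^*>Y_h(2r_h)$. Hence $\pi_v=0$. $\square$

**Lemma B.5 (Packing).** *Let $\Delta>0$, and let $Q_x^{i,\tau}$ be run distributions indexed by $1\le i\le N$ and $\tau\in[0,\Delta]$. Suppose that $Q^{i,\Delta}$ does not depend on $i$, and that $Q_x^{i,\tau}\le e^{|\tau-\tau'|}Q_x^{i,\tau'}$ for all $x,i,\tau,\tau'$. For disjoint sets $G_1,\dots,G_N$ and any tuner with multiplier $C$,*
$$\sum_i\mathbb P_{Q^{i,0}}(\hat x\in G_i)\le e^{C(\Delta+\epsilon)}.$$

**Proof.** Let $n_0=\lceil\Delta/\epsilon\rceil$. Define a training algorithm on datasets of $2n_0$ records from $\{0,\dots,N\}$. If some $i\ge1$ occurs $n_0+j$ times with $j\ge1$, use $Q^{i,\Delta(1-j/n_0)}$. Otherwise use the common family $Q^{\cdot,\Delta}$.

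Neighbors cannot have different strict majorities, and one replacement changes $\tau$ by at most $\Delta/n_0\le\epsilon$. So this training algorithm is $\epsilon$-DP. The all-$i$ dataset is $n_0$ replacements away from a dataset that uses the common family. Group privacy gives
$$\mathbb P_{Q^{i,0}}(\hat x\in G_i)\le e^{C\epsilon n_0}\,\mathbb P_{Q^{\cdot,\Delta}}(\hat x\in G_i).$$
Sum over $i$ and use $\epsilon n_0\le\Delta+\epsilon$. $\square$

## C Main Proofs

For the accuracy claims of Theorems 3.1 and 3.2, it suffices to treat $\theta=0$. To see this, replace each score at $x$ by $\min\{s,f(x)+\zeta\}$. The modified runs satisfy Assumption 3 with $\theta=0$, and each requested run is altered with probability at most $\theta$. Over the first $q$ runs, or over an execution with at most $q$ runs in expectation, the two executions differ with probability at most $q\theta$.

### C.1 Proof of Theorem 3.1

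**The algorithm returns the best valid ticket.** Suppose a ticket is executed when a node of depth $h$ is opened. Then $z>u_h\ge u_{h'}$ for all $h'\ge h$, so (1) holds at those depths. At a smaller depth $h'$, either $z>u_{h'}$ or the required part of the clock has already been read. Validity can therefore be decided without further runs.

Opening a leaf executes all its tickets, because $u_H=1$. Hence, between iterations, the deepest opened ancestor $v$ of an unexecuted ticket is in the queue, and that ticket has $z\le u_{|v|}$. If the ticket is valid, (1) bounds its score by the key of $v$. At termination all remaining keys are below $\bar s$. So the output is the best of all valid tickets, executed or not.

**Privacy.** Condition on the entire clocks. For each $(\ell,y)$, the efforts satisfying (1) at all ancestors form a half-line. Call its left endpoint $z_{\min}(\ell,y)\in[1,u_0]$. By thinning, the output has the law of $\mathrm{Race}(\mu)$, where
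$$\mu=\sum_\ell\delta_{x_\ell}\otimes\Big(z_{\min}(\ell,y)^{-b}\,Q_{x_\ell}(dy)\Big).$$
Under the coupling of Lemma B.1, if $z$ is valid on one dataset, then $e^\epsilon z$ is valid on the other. So $z_{\min}$ changes by a factor of at most $e^\epsilon$, and $\mu$ by a factor of at most $e^{(1+b)\epsilon}$. Lemma B.2 gives the multiplier $(2+\eta)(1+b)$.

**Accuracy.** Let $E$ be the event that both of the following hold.

- Some ticket at $\ell^*$ has score at least $f(x_{\ell^*})$.
- Every ancestor $v$ of $\ell^*$, at depth $h<H$, has $M_v(t_h)\ge f(x_v)$.

The first fails with probability at most $2\beta$, by Lemma B.2. The second fails with probability at most $\sum_{h<H}e^{-t_h/2}<\beta$.

On $E$, the score $s$ of that ticket satisfies, at each ancestor,
$$s\le f^*+\zeta\le f(x_v)+2\alpha_h\le M_v(t_hz)+2\alpha_h.$$
The ticket is therefore valid, and the best valid score $s^\circ$ is at least $f^*-\alpha_H$. It follows that $f(\hat x)\ge s^\circ-\zeta\ge f^*-2\alpha_H$.

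**Number of runs.** On $E$, every node removed from the queue has key at least $s^\circ$. If the best ticket has been executed, this follows from the loop condition. Otherwise, the queued ancestor of that ticket has key at least $s^\circ$, and the algorithm removes a node with the largest key.

Thus a removed node of depth $h$ satisfies
$$f(x_v)\ge s^\circ-2\alpha_h-\zeta\ge f^*-4\alpha_h.$$
All opened nodes consequently belong to a deterministic set with at most $Kc_0\rho^{-dh}$ nodes at depth $h$.

Charge each node in this set for all tickets in its subtree with $z>u_h$, and for all its clock arrivals up to time $t_hu_h$. The expected charge is at most $(L+t_h)u_h$. By Markov's inequality, with probability at least $1-\beta$ the total charge is at most
$$q:=\frac{Kc_0}\beta\sum_{h=0}^H(L+t_h)\,\rho^{-dh}\rho^{-D(H-h)/(1+b)}.$$
Using $d\le\kappa$ and substituting $j=H-h$,
$$q\le\frac{Kc_0}\beta\,\rho^{-\kappa H}\sum_{j\ge0}\big(L+2j+2\log(1/\beta)\big)\rho^{(\kappa-D/(1+b))j}.$$
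The series converges, so $q=O(\alpha_H^{-\kappa})$. $\square$

### C.2 Proof of Theorem 3.2

**Privacy.** Lemma B.1 supplies the hypothesis of Lemma B.4(a) for all settings at once. Each summed weight $w(v)$ therefore changes by a factor of at most $e^{b\epsilon}$. Apply Lemma B.2 with $a=(1+b)\epsilon$.

**Number of runs.** Since $H\le J$, we have $e^{2r_h}\le n$, and hence $B_h\ge1$. One search in Lemma B.4(c) reads clocks for a total time of at most
$$(1+KB_h)\,te^{2r_h}\le(1+K)tn.$$
Unread clock segments are independent of the past, so this also bounds its expected number of runs. There are $O(\log^4n)$ settings, $O(\log n)$ depths and $O(\epsilon^{-1}\log n)$ values of $\xi$. As $t=O(\log n)$, probing costs $O(\epsilon^{-1}n\log^7n)$ runs in expectation.

Next, $K^{H-h}e^{-br_h}=e^{2r_h}$ and $B_{h-1}e^{2r_h}\le n$. By Lemma B.4(b), each setting has total weight at most $(H+1)Kn$. The race therefore costs $O(n\log^5n)$ runs in expectation.

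**Accuracy.** Take $i=\lceil\log_2\nu\rceil$ and $j=\lfloor J\log_2(1/\rho)\rfloor$. These lie in the grid for large $n$, and they give $\alpha_h\le\omega_h\le4\alpha_h$ for all $h\le J$.

Let $H$ be the largest depth such that
$$c_0J\rho^{-\kappa H}\le n\qquad\text{and}\qquad\alpha_H\ge\zeta,\tag{3}$$
and let $H=0$ if there is none. Since $\kappa\ge2D/(2+b)$, we have $H\le J$.

We check Lemma B.4(d) for this setting, with $y^*=f^*$. There is nothing to check if $H=0$. With probability at least $1-Je^{-t/2}=1-\beta$, every proper ancestor $v$ of $\ell^*$ has
$$S_v(0)\ge f(x_v)\ge f^*-\omega_{|v|}.$$
For $|v'|\le h<H$, the inequality $S_{v'}(2r_h)+\omega_{|v'|}\ge f^*$ implies $f(x_{v'})\ge f^*-5\alpha_{|v'|}$. At most $c_0J\rho^{-dh}$ nodes satisfy this. By (3),
$$c_0J\rho^{-dh}e^{2r_h}=c_0J\rho^{-dh-2D(H-h)/(2+b)}\le c_0J\rho^{-\kappa H}\le n.$$
Their number is therefore at most $B_h$, and $w(\ell^*)\ge1$.

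With conditional probability at least $1-2\beta$, the race contains a run with score at least $f(x_{\ell^*})\ge f^*-\alpha_H$. The simple regret is then at most $\alpha_H+\zeta$. Finally, depth $H+1$ violates (3), so
$$\rho\,\alpha_H\le\max\{\zeta,\ \nu(c_0J/n)^{1/\kappa}\}.$$
This gives the stated bound. $\square$

### C.3 Proof of Theorem 3.3

**Privacy.** In Lemma B.3, use the same variable $G$ at each node on both datasets. This coupling satisfies the hypothesis of Lemma B.4(a).

A score in the race is $\log p$ plus data-independent noise with an independent Laplace component. It is therefore $\lambda\epsilon$-DP. Together with the attached run, it is $(\lambda+1)\epsilon$-DP. Lemma B.2 with $\eta=1$ gives the multiplier $3(b+\lambda+1)$. The asymptotic form follows from $\log R=d\log(1/\alpha)+O(\log\log(1/\alpha))$.

**Number of runs.** Here $U_v(m)=U_v(0)+m$, so one search at each depth serves all values of $\xi$. Probing uses at most $H(1+KB)$ estimates. Since $K^{H-h}e^{-br_h}=1$, the total weight is at most $(H+1)KB$. The race thus has at most $R$ points in expectation. Each estimate costs at most $2k$ runs in expectation, giving $\widetilde O(\alpha^{-(d+2)})$ in total.

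**Accuracy.** Put $g=\log((1+f)/2)$ and $g^*=g(x^*)$. Then $\log p=g(x)$, and
$$\tfrac12(f^*-f)\le g^*-g\le f^*-f.$$
There are fewer than $K^H$ nodes of depth less than $H$, and at most $R$ race points in expectation. By the choices of $k$ and $\lambda$, with probability at least $1-2\beta$ all estimation errors and all Laplace noises are at most $\alpha$ in absolute value.

When the node estimates are this accurate, Lemma B.4(d) applies with $y^*=g^*$. First, an ancestor $v$ of $\ell^*$ at depth $h<H$ has
$$\hat g_v+2\alpha_h\ge g^*-\alpha_h-\alpha+2\alpha_h\ge g^*.$$
Second, $2r_h=2\alpha\log(\alpha_h/\alpha)\le\alpha_h$. So a node $v'$ with $|v'|\le h$ and $S_{v'}(2r_h)+\omega_{|v'|}\ge g^*$ has $g^*-g(x_{v'})\le4\alpha_{|v'|}$. Hence $f^*-f(x_{v'})\le8\alpha_{|v'|}$, and Assumption 2 allows at most $B$ such nodes.

Thus $w(\ell^*)=1$, and the race includes a run at $\ell^*$ except with probability $2\beta$. Every race score is within $2\alpha$ of the corresponding value of $g$. Therefore $g(\hat x)\ge g(x_{\ell^*})-4\alpha\ge g^*-5\alpha$, and the simple regret is at most $10\alpha$. $\square$

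### C.4 Proof of the Lower Bounds (Theorem 3.4)

**Peaks.** Let $h(x,x')$ be the largest depth at which $x$ and $x'$ share a cell. We allow the value $\infty$ and put $\alpha_\infty=0$. For each leaf $\ell$, define
$$\chi_\ell(x)=-\alpha_{h(x,x_\ell)}.$$
This satisfies Assumption 1 with maximizer $x_\ell$. Let $j_0=\lfloor\log_{1/\rho}8\rfloor$. A depth-$h$ node with $\chi_\ell(x_v)\ge-8\alpha_h$ lies below the cell of depth $\max\{h-j_0,0\}$ containing $x_\ell$. There are at most $K^{j_0}\le8^D$ such nodes, so Assumption 2 holds.

**Plateaus.** Let $W_0$ consist of the root. For $h<H$, let $W_{h+1}$ be any set of $\lceil\rho^{-d(h+1)}\rceil$ children of nodes in $W_h$. This is possible because $\rho^{-d}\le K$. Let $h(x)$ be the largest $h\le H$ such that $x$ lies in a cell of $W_h$. Define
$$f_0(x)=-\alpha_{h(x)},\qquad f_\ell=\max\{f_0,\chi_\ell\}\quad(\ell\in W_H).$$
Each $f_\ell$ satisfies Assumption 1. If $h-j_0\le H$, every depth-$h$ node with $f_\ell(x_v)\ge-8\alpha_h$ lies below $W_{\max\{h-j_0,0\}}$. At greater depths, only the nodes counted for $\chi_\ell$ qualify. The count is at most $2\cdot8^D\rho^{-dh}$, so Assumption 2 holds.

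We have $f_\ell=f_0$ outside $\mathcal P_\ell$, and $0\le f_\ell-f_0\le\alpha_H$ everywhere. For both $\chi_\ell$ and $f_\ell$, simple regret below $\alpha_H$ requires $\hat x\in\mathcal P_\ell$.

**First bound in (a).** Let the scores equal $f_\ell$ deterministically. Fix the tuner's randomness and simulate it on $f_0$ for at most $q$ runs. Its queries and its output touch at most $q+1$ leaves. For every other $\ell\in W_H$, the execution on $f_\ell$ is identical and does not succeed within $q$ runs. Averaging over $\ell$ gives $2/3\le(q+1)/|W_H|$. Finally, $|W_H|\ge(\nu/\alpha_H)^d$.

**Second bound in (a).** For each $x$, the set $\mathcal V_x=\{\chi_\ell(x):\ell\text{ a leaf}\}$ has at most $H+1$ elements. Put
$$\gamma=\frac1{3Hq+H^2},\qquad\Delta=\tfrac12\log\frac1\gamma.$$
For $\tau\in[0,\Delta]$, let $Q_x^{\ell,\tau}$ assign

- mass $A=e^{-\tau}/2$ to the score $\chi_\ell(x)$;
- mass $\gamma e^\tau/2$ to each other score in $\mathcal V_x$, with total $A'\le H\sqrt\gamma/2<1/2$;
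- the remaining mass to the failure score $-2\nu$.

At $\tau=\Delta$, every element of $\mathcal V_x$ has mass $\sqrt\gamma/2$, whatever $\ell$ is. The logarithms of the first two kinds of mass are $1$-Lipschitz in $\tau$. The logarithm of the failure mass has derivative $(A-A')/(1-A-A')$. This is at most $1$ in absolute value, because $A,A'\le1/2$. So Lemma B.5 applies.

Now consider runs that score $\chi_\ell(x)$ or $-2\nu$, each with probability $1/2$. They satisfy Assumption 3 with $\zeta=\theta=0$, so the tuner succeeds on them within $q$ runs with probability at least $2/3$. Each such run is within total variation distance $H\gamma/2$ of $Q_x^{\ell,0}$. Since $qH\gamma/2\le1/6$,
$$\mathbb P_{Q^{\ell,0}}(\hat x\in\mathcal P_\ell)\ge\tfrac12.$$
Lemma B.5 gives $K^H/2\le e^{C\epsilon}\gamma^{-C/2}$. As $\epsilon\le1$, this implies
$$3Hq+H^2\ge e^{-2}(K^H/2)^{2/C}.$$
Substituting $K^H=(\nu/\alpha_H)^D$ proves the bound.

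**Part (b).** For $\ell\in W_H$, use Bernoulli scores with mean $3/4+f_\ell(x)\in[1/4,3/4]$. Adding a constant preserves Assumptions 1 and 2. Move the mean linearly to $3/4+f_0(x)$ as $\tau$ goes from $0$ to $\Delta=4\alpha_H$.

The mean changes at rate at most $1/4$, and both outcome probabilities stay at least $1/4$. Their logarithms are therefore $1$-Lipschitz. Lemma B.5 and $\epsilon\le\alpha_H$ give $\frac23|W_H|\le e^{5C\alpha_H}$. Taking logarithms proves the claim. $\square$

### C.5 Proof of Corollary 3.5

For the upper bound, let $H$ be the least depth with $2\alpha_H\le\alpha$. For small $\alpha$, we have $\alpha_H>\rho\alpha/2=\zeta$. Apply Theorem 3.1 with $\beta=1/20$ and any admissible $\kappa\le D$. Then $q\theta=O(\alpha)$, so the success probability eventually exceeds $2/3$. Admissible values of $\kappa$ approach $\max\{d,2D/C\}$, and $\kappa=d$ is admissible when $C>2D/d$.

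For the lower bound, apply Theorem 3.4(a) with the largest $H$ such that $\alpha_H>\alpha$. $\square$

## D Approximately Private Training

Algorithms such as DP-SGD satisfy $(\epsilon,\delta)$-DP, which means that $Q_x(A)\le e^\epsilon Q'_x(A)+\delta$ for all events $A$ and all neighbors.

**Theorem D.1.** *Take any of the three tuners above, with multiplier $C$. Let $\bar q$ bound its expected number of runs for all run distributions. With $(\epsilon,\delta)$-DP training, its output is $\big(C\epsilon,\,(1+e^{C\epsilon})\bar q\delta\big)$-DP.*

For `DP-Soft`, Theorems 3.2 and 3.3 supply $\bar q$. For `DP-Lazy`, charging every node gives $\bar q\le\sum_hK^h(L+t_h)u_h=O(K^H)$. The accuracy guarantees are unchanged, since their proofs do not use privacy.

**Proof.** Fix two neighboring datasets. Any pair of $(\epsilon,\delta)$-indistinguishable distributions can be written as
$$Q_x=(1-\delta)\widetilde Q_x+\delta E_x,\qquad Q'_x=(1-\delta)\widetilde Q'_x+\delta E'_x,$$
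where all four components are probability distributions and $e^{-\epsilon}\widetilde Q'_x\le\widetilde Q_x\le e^\epsilon\widetilde Q'_x$ (Kairouz et al., 2015; Murtagh and Vadhan, 2016).

Our privacy proofs use only this pairwise bound. Hence the output laws under $\widetilde Q$ and $\widetilde Q'$ are within a factor $e^{C\epsilon}$. Coupling run by run, these laws are within total variation distance $\bar q\delta$ of the output laws under $Q$ and $Q'$, respectively. Combining the three comparisons proves the theorem. $\square$
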